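\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\fR}{\mathfrak R}
\newcommand{\fe}{\mathfrak e}
\newcommand{\hP}{\widehat P}
\newcommand{\hC}{\widehat C}
\newcommand{\hf}{\widehat f}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{Instance-optimal regularized learning from functional data\\ with covariate shift}
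\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study kernel regression with Hilbert space valued outputs under covariate shift. The known error bounds for importance-weighted spectral regularization are optimal in the worst case over a source class. We replace them by a bound for each individual regression function. It compares, term by term, the singular values of this function in each spectral band with the spectrum of the noise. The bound is attained by one estimator, which requires no knowledge of the smoothness or of the noise. We prove a matching local minimax lower bound for every function in the hypothesis space, every bounded kernel, every target distribution and every Gaussian noise covariance. The two bounds differ by a factor that depends only on the ratio of the largest to the smallest importance weight, and by an additive term of order $\log^2 n/n$. The rates of Holzleitner et al.\ (2026) follow, with finite noise variance in place of bounded outputs, without a qualification condition, and with a better dependence on the confidence level. On a fixed distribution satisfying all their assumptions, the new estimator is polynomially faster than every spectral filter, even one chosen with knowledge of the truth.
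\end{abstract}

\section{Introduction}

Suppose that an output $y$ in a Hilbert space $Y$, such as a curve or an image, is to be predicted from an input $x\in X$. Labeled pairs come from a source distribution $p$, but the predictor will be used under a target distribution $q$. One speaks of \emph{covariate shift} \cite{Shi00} if $p$ and $q$ have the same conditional law of $y$ given $x$. They then have the same regression function $f^*(x)=\E[y\mid x]$, and the excess target risk of a predictor $f$ is
\[
\|f-f^*\|_q^2:=\int_X\|f(x)-f^*(x)\|_Y^2\,dq_X(x).
\]
The usual correction for the shift weights each observation by $\beta=dq_X/dp_X$.

Holzleitner, Pereverzyev Jr., Pereverzyev, Silmana and Sivananthan \cite{HPPSS} analyzed importance-weighted spectral regularization for this problem, building on \cite{Giz22,Li24,Meu24}. They assume that the kernel, the outputs and the known weight $\beta$ are bounded. They also assume that $f^*$ is represented by an operator $C_o\varphi(C_X)$, where $C_o$ is Hilbert--Schmidt, $C_X$ is the target covariance operator and $\varphi$ is an index function. If the qualification of the method covers $\sqrt t\varphi(t)$ and $\lambda$ is not too small, their main theorem gives, with probability $1-\delta$,
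\begin{equation}\label{eq:old}
\|\hf_{\mathbf z,\lambda}-f^*\|_q^2\le \mathrm{const}\cdot\Big[\|C_o\|_2^2\,\lambda\varphi(\lambda)^2+\Big(\frac{\cN(\lambda)}n+\frac1{n^2\lambda}\Big)\log^2\frac2\delta\Big].
\end{equation}
Here $\cN$ is the effective dimension. The resulting rate cannot be improved uniformly over the source class. However, \eqref{eq:old} is the same as for scalar outputs. It does not reflect how signal and noise are spread over the directions of $Y$, and a spectral filter treats all these directions alike.

Much recent work on kernel methods under covariate shift deals with scalar outputs and with unbounded or estimated weights \cite{MPW23,FGS25,LG25,LFSG26}. Heavy-tailed noise is treated in \cite{MMMG25}. The work closest to ours uses the structure of the outputs, in the absence of a shift. Brogat-Motte et al.\ \cite{BM22} show that rank reduction improves on ridge regression under output regularity assumptions. Jin et al.\ \cite{Jin23} assign a regularization parameter to each direction of a given output basis and obtain nearly minimax rates for Sobolev classes. Chen and Sanz-Alonso \cite{CS26} find minimax rates for linear operators in a Sobolev setting, using wavelet coordinates, and the smoothness of the noise enters their rates; see also \cite{ABL26} for adaptive Bayesian learning of linear operators. Yang and Shi \cite{YS24} allow $C_o$ to be merely bounded and describe the noise by its total variance. These results concern classes described by a few regularity parameters. We are not aware of an earlier estimator that is locally minimax at every regression function for an arbitrary unknown noise covariance.

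Our model for such a statement is the scalar sequence problem. There the ideal keep-or-kill risk $\sum_i\min(\theta_i^2,\sigma_i^2)$ of Donoho and Johnstone \cite{DJ94} has the order of the minimax risk over a hyperrectangle \cite{DLM90}, and blockwise rules adapt to unknown smoothness \cite{CT02}. Blockwise shrinkage of singular values appears in \cite{Mat}, for a multivariate Gaussian sequence model. We prove an operator version of the keep-or-kill principle in which the singular vectors of signal and noise are unknown and unrelated.

\medskip\noindent\textbf{Main contributions.}
\begin{itemize}
\item We construct an estimator that regularizes on both the input side and the output side, and prove an oracle inequality for it (Theorem~\ref{thm:upper}). The inequality needs only a bounded conditional noise variance. No source condition or eigenvalue decay is assumed.
\item For Gaussian noise with any covariance, we show that the leading term is a lower bound for the local minimax risk at every function of the hypothesis space (Theorem~\ref{thm:lower}).
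\item We recover \eqref{eq:old}, up to a term of order $\log^2n/n$, simultaneously for all $\varphi$ and $\lambda$, with $\log(2/\delta)$ in place of its square. We also show that the bias--variance trade-off can be made separately for each output direction (Corollary~\ref{cor:source} and Theorem~\ref{thm:conf}).
\item We exhibit a distribution within the assumptions of \cite{HPPSS} on which the gain over all spectral filters is a power of $n$ (Proposition~\ref{prop:sep}).
\end{itemize}
As in the main theorem of \cite{HPPSS}, the weight $\beta$ is known and bounded. We study the excess risk only, and not the error in the norm of the hypothesis space.

\medskip\noindent\textbf{Organization of the paper.} Section~\ref{sec:pre} fixes notation and Section~\ref{sec:alg} defines the estimator. The upper and lower bounds are proved in Section~\ref{sec:main}. Section~\ref{sec:conf} turns the bounds in expectation into confidence bounds, and Section~\ref{sec:ex} contains the comparison with spectral filters. The lemmas are proved in Section~\ref{sec:aux}.

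\section{Preliminaries}\label{sec:pre}

Let $Y$ be an infinite-dimensional real separable Hilbert space. Let $\mathsf k$ be a measurable kernel on $X$ with separable reproducing kernel Hilbert space $\cH$ and feature map $\phi(x)=\mathsf k(x,\cdot)$. The next two assumptions hold throughout.

\begin{assumption}\label{as:k}
$\mathsf k(x,x)\le\kappa^2$ for all $x\in X$.
\end{assumption}
\begin{assumption}\label{as:b}
$dq_X=\beta\,dp_X$ for a known function $\beta$ with $0\le\beta\le b$.
\end{assumption}

Necessarily $b\ge1$. We write $\|\cdot\|_2$ for the Hilbert--Schmidt norm, and $y\otimes h$ for the operator $h'\mapsto\langle h,h'\rangle y$. The notation $\lesssim$ hides an absolute constant unless stated otherwise. The vector-valued RKHS with kernel $\mathsf k\cdot\mathrm{Id}_Y$ is (see \cite{Li24})
\[
\cG=\{f=C\phi(\cdot):\ C:\cH\to Y\text{ is Hilbert--Schmidt}\},\qquad\|f\|_\cG=\|C\|_2 .
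\]
The operator $C_X=\E_q[\phi(x)\otimes\phi(x)]$ has trace at most $\kappa^2$, and $\|C\phi\|_q=\|CC_X^{1/2}\|_2$. Let $\mu_1\ge\mu_2\ge\cdots$ be its positive eigenvalues, with orthonormal eigenfunctions $h_i\in\cH$, and put $\cN(\lambda)=\sum_i\mu_i/(\mu_i+\lambda)$. An index function is a continuous increasing function $\varphi$ on $[0,\infty)$ with $\varphi(0)=0$.

The singular values of a bounded operator are $s_k(A)=\inf\{\|A-B\|_\op:\rank B<k\}$. We use the standard inequalities
\begin{equation}\label{eq:sv}
s_{k+l-1}(A+B)\le s_k(A)+s_l(B),\qquad
\sum_{k>K}s_k(A)^2\le\|(I-\Pi)A\|_2^2\quad\text{if }\rank\Pi\le K,
\end{equation}
and $s_k(BAB')\le\|B\|_\op s_k(A)\|B'\|_\op$. Define the symmetric functional
\[
\Phi(A,E)=\sum_{k\ge1}\min\{s_k(A)^2,s_k(E)^2\}.
\]
Grouping the indices $2k-1$ and $2k$ and using \eqref{eq:sv}, we get
\begin{equation}\label{eq:Phi}
\Phi(A+A',E)\le4\Phi(A,E)+4\Phi(A',E),\qquad\Phi(A,E)\le\|A\|_2^2 .
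\end{equation}
The same holds if $(s_k(E))_k$ is replaced by any nonnegative nonincreasing sequence.

\begin{definition}
For $j\in\mathbb Z$ let $\lambda_j=2^{1-j}\kappa^2$, and let $P_j$ be the spectral projection of $C_X$ for the \emph{band} $(\lambda_{j+1},\lambda_j]$. Put
\[
W_j=\sum_{|l-j|\le3}P_l,\qquad d_j=\rank W_j .
\]
The \emph{profile} of $f=C\phi\in\cG$ is the array $\theta_{jk}(f)=s_k(CC_X^{1/2}P_j)$.
\end{definition}

We have $P_j=0$ for $j\le0$, $\theta_{jk}(f)=0$ for $k>d_j$, and $\sum_{j,k}\theta_{jk}(f)^2=\|f\|_q^2$. The number $d_j$ counts the eigenvalues comparable to $\lambda_j$. Each eigenvalue is counted seven times, so
\begin{equation}\label{eq:count}
\sum_{j:\lambda_j>\lambda}d_j\le7\,\#\{i:\mu_i>\lambda/16\}\le119\,\cN(\lambda).
\end{equation}

\section{Construction of the Two-Sided Spectral Algorithm}\label{sec:alg}

We observe $2n$ independent pairs $(x_i,y_i)$ from $p$, where $n\ge b$. Write $\beta_i=\beta(x_i)$, $\phi_i=\phi(x_i)$ and
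\[
\eta=\frac bn,\qquad\tau=\kappa^2\eta,\qquad\ell=\log\frac e\eta .
\]

\noindent\textbf{Step 1: input bands.} From the first half of the sample form
\[
\hC_X=\frac1n\sum_{i=1}^n\beta_i\,\phi_i\otimes\phi_i,\qquad
\hC_{YX}=\frac1n\sum_{i=1}^n\beta_i\,y_i\otimes\phi_i .
\]
Let $\hP_j$ be the spectral projection of $\hC_X$ for $(\lambda_{j+1},\lambda_j]$. With $\dagger$ denoting the pseudoinverse, put
\[
Z_j=\hC_{YX}\hC_X^\dagger\hP_j,\qquad0\le j\le\log_2(n/b).
\]

\noindent\textbf{Step 2: output slices.} Let $Z$ be a finite-rank operator with singular value decomposition $Z=\sum_ks_k(Z)\,a_k\otimes a_k'$, ties being resolved by any measurable rule. Its \emph{slices} are
\[
Z^{(m)}=\sum_{2^m\le k<2^{m+1}}s_k(Z)\,a_k\otimes a_k',\qquad m\ge0 .
\]
Let $\cV\subset\cG$ be the linear span of all the functions $Z_j^{(m)}\phi$.

\medskip\noindent\textbf{Step 3: aggregation.} On the second half of the sample compute
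\begin{equation}\label{eq:est}
\hf=\operatorname*{argmin}_{g\in\cV}\Big\{\frac1n\sum_{i=n+1}^{2n}\beta_i\|g(x_i)-y_i\|_Y^2+\tau\|g\|_\cG^2\Big\}.
\end{equation}

The estimators of \cite{HPPSS} have the form $\hC_{YX}g_\lambda(\hC_X)\phi$, and the partial sums of the $Z_j$ are their spectral cut-off estimators. Importance-weighted linear aggregation is used in \cite{Dinu23,HPPSS}. The additional ingredient here is Step~2. It allows the algorithm to keep only the leading singular components of a band, as rank reduction does. It also allows it to discard the leading components and keep the others, which is better when the noise occupies fewer directions than the signal.

\begin{remark}
Let $(\widehat\mu_l,u_l)$ be orthonormal eigenpairs, with $\widehat\mu_l>0$, of the $n\times n$ matrix with entries $n^{-1}\sqrt{\beta_i\beta_{i'}}\,\mathsf k(x_i,x_{i'})$. Then
\[
Z_j=\sum_{l:\,\lambda_{j+1}<\widehat\mu_l\le\lambda_j}\frac1{n\widehat\mu_l}
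\Big(\sum_i\sqrt{\beta_i}\,u_{li}\,y_i\Big)\otimes\Big(\sum_i\sqrt{\beta_i}\,u_{li}\,\phi_i\Big).
\]
Hence $\hf$ is computed from the Gram matrices of the inputs and outputs, by eigendecompositions of size at most $n$ and one linear system.
\end{remark}

\section{Learning Rates and Error Bounds}\label{sec:main}

Write $\xi=y-f^*(x)$ for the noise.

\begin{assumption}\label{as:var}
$\|f^*\|_q<\infty$, and $\E[\|\xi\|_Y^2\mid x]\le\sigma^2$ almost surely.
\end{assumption}

Outputs bounded by $M$ satisfy this with $\sigma=M$. For integers $K\ge0$ let
\[
w_K=\inf_\Pi\ \operatorname*{ess\,sup}_x\ \E\big[\|(I-\Pi)\xi\|_Y^2\mid x\big]\le\sigma^2,
\]
where $\Pi$ runs over the orthogonal projections of rank at most $K$. With the convention $w_\infty=0$, define
\[
\fR_0(f)=\sum_j\ \inf_{0\le K\le\infty}\Big\{\sum_{k\le K}\theta_{jk}(f)^2+\eta\,d_jw_K\Big\}.
\]
The following assumption is optional. It leads to the bound that we will show to be sharp.

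\begin{assumption}\label{as:cov}
There is a positive trace-class operator $\Sigma$ on $Y$, with eigenvalues $v_1\ge v_2\ge\cdots\ge0$ and tails $t_k=\sum_{i\ge k}v_i$, such that one of the following holds almost surely.
\begin{enumerate}
\item[(a)] $\E[e^{\langle z,\xi\rangle}\mid x]\le e^{\langle\Sigma z,z\rangle/2}$ for all $z\in Y$. In this case we put $\Lambda=1$.
\item[(b)] $\E[\xi\otimes\xi\mid x]\preceq\Sigma$, and there is $\Lambda\ge1$ with $t_k\le\Lambda kv_k$ for all $k$.
\end{enumerate}
\end{assumption}

Case (a) includes Gaussian noise with any covariance. Case (b) involves second moments only, and includes polynomially and geometrically decaying spectra. The \emph{ideal risk} of $f\in\cG$ is
\begin{equation}\label{eq:ideal}
\fR(f)=\sum_j\sum_{k\ge1}\min\Big\{\theta_{jk}(f)^2,\ \frac bn\,(d_jv_k+t_k)\Big\}.
\end{equation}
The price of adaptation will be the remainder
\[
\fe(f)=\frac bn\big(\sigma^2\ell^2+\kappa^2\|f\|_\cG^2\,\ell\big).
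\]

We need five lemmas, all proved in Section~\ref{sec:aux}. The first one is deterministic and is the reason for Step~2.

\begin{lemma}\label{lem:kk}
Let $\Theta$ and $E$ have finite rank, and let $Z=\Theta+E$. There is a set $S$ of indices such that $Z^S=\sum_{m\in S}Z^{(m)}$ satisfies
\[
\|Z^S-\Theta\|_2^2\le45\,\Phi(\Theta,E),\qquad\|Z^S\|_2\le4\|\Theta\|_2 .
\]
\end{lemma}

The second lemma says that an empirical band sees little of the signal outside the three nearest population bands. It takes the place of all conditions on an index function.

\begin{lemma}\label{lem:leak}
Let $C:\cH\to Y$ be Hilbert--Schmidt and $F_j=C(I-P_{j-1}-P_j-P_{j+1})\hP_j$. Then
$\sum_j\lambda_j\E\|F_j\|_2^2\le64\,\tau\|C\|_2^2$.
\end{lemma}

\begin{lemma}\label{lem:conc}
Let $\lambda_*=20\tau\ell$. The event
\[
\Omega=\big\{C_X\preceq2\hC_X+\lambda_*I\ \text{ and }\ 2\hC_X\preceq3C_X+\lambda_*I\big\}
\]
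has probability at least $1-2\eta$.
\end{lemma}

\begin{lemma}\label{lem:sg}
Let $\Gamma$ be a positive trace-class operator on $Y$. Let $E:\mathbb R^d\to Y$ be a random linear map with $\E e^{\langle z,Eu\rangle}\le e^{\|u\|^2\langle\Gamma z,z\rangle/2}$ for all $u$ and $z$. Then $\E\|E\|_\op^2\le26(d\|\Gamma\|_\op+\tr\Gamma)$.
\end{lemma}

\begin{lemma}\label{lem:agg}
Let Assumption~\ref{as:var} hold, and let $\cV\subset\cG$ be a fixed subspace of finite dimension $D$. Then the minimizer \eqref{eq:est} satisfies
\[
\E\big[\|\hf-f^*\|_q^2+\tau\|\hf\|_\cG^2\big]\le5\inf_{g\in\cV}\big\{\|g-f^*\|_q^2+\tau\|g\|_\cG^2\big\}+3\eta\sigma^2D .
\]
\end{lemma}

The next two theorems are the main results. In the first, $f^*$ need not belong to $\cG$. If it does, one may take $f=f^*$.

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:k}--\ref{as:var}, the estimator of Section~\ref{sec:alg} satisfies, for every $f\in\cG$,
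\begin{equation}\label{eq:main}
\E\big[\|\hf-f^*\|_q^2+\tau\|\hf\|_\cG^2\big]\lesssim\|f-f^*\|_q^2+\fR_0(f)+\fe(f).
\end{equation}
If Assumption~\ref{as:cov} also holds, then $\fR_0(f)$ may be replaced by $\Lambda\,\fR(f)$. The implied constant is absolute.
\end{theorem}

\begin{proof}
Let $f=C\phi$ and $\theta_{jk}=\theta_{jk}(f)$. We first find a good element $\widetilde C\phi$ of $\cV$, depending only on the first half of the sample, and then apply Lemma~\ref{lem:agg}.

\emph{Choice of $\widetilde C$.} With $r_i=f^*(x_i)-f(x_i)$ we have $Z_j=C\hP_j+E_j+E_j'$, where
\[
E_j=\frac1n\sum_{i\le n}\beta_i\,\xi_i\otimes\hC_X^\dagger\hP_j\phi_i,\qquad
E_j'=\frac1n\sum_{i\le n}\beta_i\,r_i\otimes\hC_X^\dagger\hP_j\phi_i .
\]
Let $J$ be the least $j\ge0$ with $\lambda_j<4\lambda_*$. All indices $0\le j<J$ are used by the algorithm. If $J=0$ or $\Omega$ fails, put $\widetilde C=0$. Since $\|f\|_q^2\le\kappa^2\|C\|_2^2$, Lemma~\ref{lem:conc} shows that these cases contribute at most $(2\lambda_*+2\tau)\|C\|_2^2\lesssim\fe(f)$ to $\E\|\widetilde C\phi-f\|_q^2$.

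Now let $J\ge1$ and let $\Omega$ hold. For $0\le j<J$ apply Lemma~\ref{lem:kk} with $\Theta=C\hP_j$ and $E=E_j+E_j'$. This gives sets $S_j$, and we put $\widetilde C=\sum_{0\le j<J}Z_j^{S_j}$. The projections $\hP_j$ are mutually orthogonal and $Z_j^{S_j}=Z_j^{S_j}\hP_j$. Therefore, in all cases,
\begin{equation}\label{eq:norm}
\|\widetilde C\|_2\le4\|C\|_2 .
\end{equation}

\emph{Reduction to single bands.} Let $\Delta=\widetilde C-C$. Since $J\ge1$ we have $\lambda_*\le\kappa^2/2$, and so $\|\hC_X\|_\op\le\lambda_0$ on $\Omega$. Thus $I-\sum_{0\le j<J}\hP_j$ is the spectral projection of $\hC_X$ for $[0,\lambda_J]$, and $\Delta=-C$ on its range. It follows that
\begin{equation}\label{eq:conv}
\|\Delta C_X^{1/2}\|_2^2\le2\|\Delta\hC_X^{1/2}\|_2^2+\lambda_*\|\Delta\|_2^2
\le2\sum_{0\le j<J}\lambda_j\|\Delta\hP_j\|_2^2+33\lambda_*\|C\|_2^2 .
\end{equation}
Put $A_{jl}=\sqrt{\lambda_j}\,CP_l\hP_j$ and $G_j=\sqrt{\lambda_j}\,E_j$. By Lemma~\ref{lem:kk} and \eqref{eq:Phi},
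\begin{equation}\label{eq:split}
\lambda_j\|\Delta\hP_j\|_2^2\lesssim\sum_{|l-j|\le1}\Phi(A_{jl},G_j)+\lambda_j\|F_j\|_2^2+\lambda_j\|E_j'\|_2^2 .
\end{equation}
The terms with $F_j$ are controlled by Lemma~\ref{lem:leak}. The vectors $z_i=\sqrt{\beta_i/n}\,(\hC_X^\dagger)^{1/2}\phi_i$ satisfy $\sum_iz_i\otimes z_i\preceq I$, so
\begin{equation}\label{eq:miss}
\sum_j\lambda_j\|E_j'\|_2^2\le2\Big\|\sum_{i\le n}\sqrt{\beta_i/n}\;r_i\otimes z_i\Big\|_2^2\le\frac2n\sum_{i\le n}\beta_i\|r_i\|_Y^2 .
\end{equation}
The right side has expectation $2\|f-f^*\|_q^2$.

\emph{Signal and dimension of a band.} Fix $0\le j<J$ and $|l-j|\le1$. Since $\lambda_j\le4\lambda_{l+1}$,
\begin{equation}\label{eq:sig}
s_k(A_{jl})\le2\theta_{lk}.
\end{equation}
On $\Omega$, the min--max principle gives $\mu_i\le2\widehat\mu_i+\lambda_*$ and $2\widehat\mu_i\le3\mu_i+\lambda_*$ for the ordered eigenvalues, padded with zeros. As $\lambda_*\le\lambda_j/4$, the inclusion $\widehat\mu_i\in(\lambda_{j+1},\lambda_j]$ implies $\mu_i\in(\lambda_{j+2},\lambda_{j-2}]$. Hence $\rank\hP_j\le d_l$.

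\emph{Noise in a band.} Let $\E'$ denote expectation given $x_1,\dots,x_n$. These inputs determine $\Omega$. We have $G_j=\sum_i\xi_i\otimes u_i$ with $u_i=\sqrt{\lambda_j}\,(\beta_i/n)\hC_X^\dagger\hP_j\phi_i$, and
\begin{equation}\label{eq:frame}
\sum_iu_i\otimes u_i\preceq\eta\lambda_j\hC_X^\dagger\hP_j\preceq2\eta\hP_j .
\end{equation}
In particular $\sum_i\|u_i\|^2\le2\eta d_l$. Given the inputs, the $\xi_i$ are independent and centered. So for any fixed projection $\Pi$,
\begin{equation}\label{eq:second}
\E'\|(I-\Pi)G_j\|_2^2=\sum_i\|u_i\|^2\,\E'\|(I-\Pi)\xi_i\|_Y^2 .
\end{equation}
By \eqref{eq:sv}, $\E'\sum_{k>K}s_k(G_j)^2\le2\eta d_lw_K$. Together with \eqref{eq:sig} this gives, for all $0\le K\le\infty$,
\begin{equation}\label{eq:b0}
\E'\Phi(A_{jl},G_j)\le4\sum_{k\le K}\theta_{lk}^2+2\eta d_lw_K .
\end{equation}

Suppose that Assumption~\ref{as:cov} holds, and let $\Pi$ project onto the first $k-1$ eigenvectors of $\Sigma$. In case (a), \eqref{eq:frame} shows that $(I-\Pi)G_j$, restricted to the range of $\hP_j$, satisfies the hypothesis of Lemma~\ref{lem:sg} with $\Gamma=2\eta(I-\Pi)\Sigma$. Since $s_k(G_j)\le\|(I-\Pi)G_j\|_\op$, we get $\E's_k(G_j)^2\le52\eta(d_lv_k+t_k)$. In case (b), \eqref{eq:sv} and \eqref{eq:second} give
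\[
k\,\E's_{2k-1}(G_j)^2\le\E'\|(I-\Pi)G_j\|_2^2\le2\eta d_lt_k\le2\Lambda k\,\eta d_lv_k .
\]
In both cases, by \eqref{eq:sig} and the concavity of the minimum,
\begin{equation}\label{eq:b1}
\E'\Phi(A_{jl},G_j)\le2\sum_k\min\{4\theta_{lk}^2,\E's_{2k-1}(G_j)^2\}
\lesssim\Lambda\sum_k\min\{\theta_{lk}^2,\eta(d_lv_k+t_k)\}.
\end{equation}

\emph{Conclusion.} Each $l$ occurs for at most three values of $j$. Combining \eqref{eq:conv}, \eqref{eq:split}, \eqref{eq:miss}, \eqref{eq:b0} and Lemma~\ref{lem:leak}, we obtain
\begin{equation}\label{eq:oracle}
\E\|\widetilde C\phi-f\|_q^2\lesssim\|f-f^*\|_q^2+\fR_0(f)+\fe(f).
\end{equation}
Using \eqref{eq:b1} instead of \eqref{eq:b0} replaces $\fR_0(f)$ by $\Lambda\fR(f)$.

The algorithm uses at most $1+\log_2(1/\eta)$ bands. Each has rank at most $\tr\hC_X/\tau$, and hence at most $1+\log_2(1+\tr\hC_X/\tau)$ nonzero slices. Since $\E\tr\hC_X\le\kappa^2$, Jensen's inequality gives $\E\dim\cV\lesssim\ell^2$. Apply Lemma~\ref{lem:agg} conditionally on the first half of the sample, with $g=\widetilde C\phi$. Then \eqref{eq:norm} and \eqref{eq:oracle} yield the theorem.
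\end{proof}

No lower bound can hold at a single function, because an estimator may guess it. We therefore compare with estimators that are told $f$, and have to cope only with rotations and contractions of its bands.

\begin{definition}
For $f\in\cG$, let $\cU(f)$ be the set of functions $g=\sum_jA_j\phi$, where the operators $A_j:\cH\to Y$ satisfy
\[
A_j=A_jW_j,\qquad s_k(A_jC_X^{1/2})\le\theta_{jk}(f)\quad\text{for all }j,k .
\]
\end{definition}

This set contains $f=C\phi$, viewed as an element of $L_2(q_X,Y)$. The eigenvalues selected by $W_j$ exceed $\lambda_j/16$, so $\|A_j\|_2^2\le16\|CP_j\|_2^2$. Since the $W_j$ overlap seven times, $\|g\|_\cG\le11\|f\|_\cG$. In the same way, if $C=C_o\varphi(C_X)$, then $\sum_jA_j=A_o\varphi(16C_X)$ with $\|A_o\|_2\le11\|C_o\|_2$. Up to these constants, $\cU(f)$ lies in every source ball that contains $f$.

\begin{theorem}\label{thm:lower}
Let Assumptions~\ref{as:k} and~\ref{as:b} hold, and suppose that $\beta(x)\ge b_0$ whenever $\mathsf k(x,x)>0$, where $0<b_0\le b$. Let $\Sigma$ be any positive trace-class operator on $Y$. Let $\E_g$ refer to $2n$ independent observations with $x\sim p_X$ and $y=g(x)+\xi$, where $\xi\sim N(0,\Sigma)$ is independent of $x$. Then, for every $f\in\cG$,
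\[
\inf_{\widehat g}\ \sup_{g\in\cU(f)}\E_g\|\widehat g-g\|_q^2\gtrsim\frac{b_0}b\,\fR(f).
\]
The implied constant is absolute, and the estimators $\widehat g$ may depend on $f$, $\Sigma$, $p_X$ and $q_X$.
\end{theorem}

\begin{proof}
We use Assouad's method \cite{Tsy09} on a large subset of a cube. Let $\eta_0=b_0/(2n)$, and let $R_j$ be the $j$th term of the outer sum in \eqref{eq:ideal}, with $\eta_0$ in place of $b/n$. Then
\[
\frac{b_0}{2b}\fR(f)\le\sum_jR_j\le\|f\|_q^2<\infty .
\]
We may assume that the sum is positive. Choose a finite set $\mathcal J$ of indices with $R_j>0$, all congruent modulo $7$, such that $\sum_{j\in\mathcal J}R_j\ge\frac18\sum_jR_j$. The projections $W_j$, $j\in\mathcal J$, are mutually orthogonal. Let $e_1,e_2,\dots$ be orthonormal vectors with $\Sigma e_a=v_ae_a$, and put $L=208$.

\emph{One band.} Fix $j\in\mathcal J$ and write $d=d_j$, $\theta_k=\theta_{jk}(f)$, $t=t_{d+1}$. Let $h_{i(1)},\dots,h_{i(d)}$ span the range of $W_j$. To a matrix $\Theta$ with $d$ columns we associate
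\[
A_j=\sum_{a,c}\Theta_{ac}\,\mu_{i(c)}^{-1/2}\,e_a\otimes h_{i(c)} .
\]
Then $A_jC_X^{1/2}$ has the singular values of $\Theta$. For $k\le d$ we have $t_k\le dv_k+t$. Hence $R_j\le2U+V$, where
\[
U=\sum_{k\le d}\min\{\theta_k^2,\eta_0dv_k\},\qquad V=\sum_{k\le d}\min\{\theta_k^2,\eta_0t\}.
\]
Let $S$ be a matrix of independent uniform signs, of the size required below.

If $V\le U$, put $\rho_k=\min\{\theta_k,\sqrt{\eta_0dv_k}\}$ and
\[
\Theta=(Ld)^{-1/2}\diag(\rho_1,\dots,\rho_d)\,S,
\]
with rows $1\le a\le d$. Lemma~\ref{lem:sg} gives $\E\|S\|_\op^2\le52d$.

If $V>U$, then $t>dv_d$. Choose $m$ with $\sum_{d<a\le m}v_a\ge t/2$. Put $\rho_k=\min\{\theta_k,\sqrt{\eta_0t}\}$, $T=\diag(\sqrt{v_a})_{d<a\le m}$ and
\[
\Theta=(Lt)^{-1/2}\,TS\diag(\rho_1,\dots,\rho_d),
\]
with rows $d<a\le m$. Lemma~\ref{lem:sg} gives $\E\|TS\|_\op^2\le26(dv_{d+1}+t)\le52t$.

In both cases $(\rho_k)$ is nonincreasing. By Markov's inequality, at least three quarters of the sign matrices give $s_k(\Theta)\le\rho_k\le\theta_k$ for all $k\le d$. We call these sign matrices admissible. Moreover $\Theta_{ac}=\omega_{ac}S_{ac}$, with deterministic amplitudes that satisfy
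\begin{equation}\label{eq:amp}
\omega_{ac}^2\le\frac{\eta_0v_a}L,\qquad\sum_{a,c}\omega_{ac}^2\ge\frac{\max(U,V)}{2L}\ge\frac{R_j}{6L}.
\end{equation}

\emph{The Bayes risk.} Independently for each $j\in\mathcal J$, draw a uniformly random admissible sign matrix. This defines a prior on the functions $g=\sum_{j\in\mathcal J}A_j\phi\in\cU(f)$. The numbers $\omega_{ac}S_{ac}$ are the coefficients of $g$ along the functions $\mu_i^{-1/2}h_i(\cdot)e_a$, which are orthonormal in $L_2(q_X,Y)$. By Bessel's inequality it suffices to bound the error in each coefficient from below.

Fix a coefficient with amplitude $\omega=\omega_{ac}>0$. With prior probability at least $1/2$, the sign matrix stays admissible when this sign is flipped. Such configurations come in pairs of equal prior mass. Since $h_i$ vanishes where $\mathsf k(x,x)=0$, we have $\E_ph_i(x)^2\le\mu_i/b_0$. The Kullback--Leibler divergence between the two sample laws of a pair is therefore at most
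\[
2n\cdot\frac{(2\omega)^2}{2v_ab_0}=\frac{2\omega^2}{\eta_0v_a}\le\frac2L .
\]
By Pinsker's inequality their total variation distance is at most $1/2$. As $(z-\omega)^2+(z+\omega)^2\ge2\omega^2$ for all real $z$, the mean squared error of any estimator, averaged over the pair, is at least $\omega^2/2$. So this coefficient contributes at least $\omega^2/4$ to the Bayes risk. By \eqref{eq:amp}, the Bayes risk is at least $\sum_{j\in\mathcal J}R_j/(24L)$.
\end{proof}

\begin{remark}\label{rem:inst}
In the setting of Theorem~\ref{thm:lower}, take $\sigma^2=\tr\Sigma$. The two theorems give
\[
\E_f\|\hf-f\|_q^2\lesssim\frac b{b_0}\ \inf_{\widehat g}\sup_{g\in\cU(f)}\E_g\|\widehat g-g\|_q^2+\fe(f)\qquad\text{for every }f\in\cG .
\]
This is what we mean by instance optimality.

The factor $b$ in \eqref{eq:ideal} is sharp for every kernel and target distribution. Adjoin to $X$ a point $x_0$ with $\phi(x_0)=0$, and take $p_X=b^{-1}q_X+(1-b^{-1})\delta_{x_0}$. Then $b_0=b$. For scalar outputs the effective sample size $n/b$ is known from \cite{MPW23}.

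Suppose also that $d_l\le c'(1+d_j)$ whenever $|l-j|\le3$, for some $c'\ge1$. This holds if $i^{\mathbf b}\mu_i$ has a positive limit, or if $\mu_i$ is geometric. Then \eqref{eq:Phi} and $v_k\le t_k$ give $\fR(g)\lesssim c'\fR(f)$ for all $g\in\cU(f)$. So for fixed $c'$ and $b/b_0$, the minimax risk over $\cU(f)$ has order $\fR(f)$ and is attained by $\hf$, up to the remainder. We do not claim that the logarithms in the remainder are optimal.
\end{remark}

We now return to source conditions.

\begin{corollary}\label{cor:source}
Let Assumptions~\ref{as:k}--\ref{as:var} hold. Let $f^*=C_*\phi\in\cG$ with $C_*=C_o\varphi(C_X)$, where $\varphi$ is any index function and $C_o$ is bounded.
\begin{enumerate}
\item[(i)] If $C_o$ is Hilbert--Schmidt, then
\[
\E\|\hf-f^*\|_q^2\lesssim\inf_{\lambda>0}\Big\{\|C_o\|_2^2\,\lambda\varphi(\lambda)^2+\frac{b\sigma^2}n\cN(\lambda)\Big\}+\fe(f^*).
\]
\item[(ii)] Under Assumption~\ref{as:cov}(b),
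\begin{equation}\label{eq:suminf}
\E\|\hf-f^*\|_q^2\lesssim\Lambda^2\sum_{k\ge1}\ \inf_{\lambda>0}\Big\{s_k(C_o)^2\,\lambda\varphi(\lambda)^2+\frac{b\,v_k}n\cN(\lambda)\Big\}+\fe(f^*).
\end{equation}
\item[(iii)] Under Assumption~\ref{as:cov}(a), \eqref{eq:suminf} holds after adding $\ell\sum_k\min\{s_k(C_*C_X^{1/2})^2,\eta t_k\}$ to its right side.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:upper} with $f=f^*$, and write $\theta_{jk}=\theta_{jk}(f^*)$. For (i), take $K=\infty$ in the bands with $\lambda_j\le\lambda$, and $K=0$ in the others. By \eqref{eq:count},
\begin{equation}\label{eq:R0}
\fR_0(f^*)\le\|C_o\|_2^2\,\lambda\varphi(\lambda)^2+119\,\eta\sigma^2\cN(\lambda).
\end{equation}
For (ii) and (iii), we have $\fR(f^*)\le T_1+T_2$ with
\[
T_1=\sum_{j,k}\min\{\theta_{jk}^2,\eta d_jv_k\},\qquad T_2=\sum_{j,k}\min\{\theta_{jk}^2,\eta t_k\}.
\]
Since $\theta_{jk}^2\le s_k(C_o)^2\lambda_j\varphi(\lambda_j)^2$, for each $k$ and $\lambda$
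\[
\sum_j\min\{\theta_{jk}^2,\eta d_jv_k\}\le2s_k(C_o)^2\lambda\varphi(\lambda)^2+119\,\eta v_k\cN(\lambda).
\]
This bounds $T_1$. Only indices $k\le d_j$ contribute to $T_2$, so $T_2\le\Lambda T_1$ in case (b). In case (a), the bands with $\lambda_j\le\tau$ contribute at most $\tau\|C_*\|_2^2$ to $T_2$. The number of other nonempty bands is $\lesssim\ell$, and $\theta_{jk}\le s_k(C_*C_X^{1/2})$ in each of them.
\end{proof}

Since $\sum_ks_k(C_o)^2=\|C_o\|_2^2$ and $\sum_kv_k=\tr\Sigma$, taking the infimum in \eqref{eq:suminf} outside the sum gives back the classical trade-off in (i). The estimator thus behaves as if it had a separate, optimally tuned parameter for each output direction. The singular vectors of $C_o$ and the eigenvectors of $\Sigma$ need not be known or aligned.

\begin{corollary}\label{cor:holder}
In Corollary~\ref{cor:source}(ii), let $\varphi(t)=t^r$ with $r>0$, and let $\mu_i\le c_\mu i^{-\mathbf b}$ with $\mathbf b>1$. Put $\alpha=\mathbf b(2r+1)$. Then, with a constant $c$ that depends only on $c_\mu$, $\mathbf b$ and $\Lambda$,
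\[
\E\|\hf-f^*\|_q^2\le c\,\Big(\frac bn\Big)^{\frac\alpha{\alpha+1}}\sum_{k\ge1}s_k(C_o)^{\frac2{\alpha+1}}\,v_k^{\frac\alpha{\alpha+1}}+c\,\fe(f^*).
\]
\end{corollary}

\begin{proof}
For all $\lambda>0$, $\cN(\lambda)\le\int_0^\infty(1+\lambda u^{\mathbf b}/c_\mu)^{-1}du=c''\lambda^{-1/\mathbf b}$. Now balance the two terms in each summand of \eqref{eq:suminf}.
\end{proof}

The exponent $\alpha/(\alpha+1)$ is the one obtained in \cite{HPPSS} for Hilbert--Schmidt $C_o$. By H\"older's inequality the sum above is at most $\|C_o\|_2^{2/(\alpha+1)}(\tr\Sigma)^{\alpha/(\alpha+1)}$. It is finite for every bounded $C_o$ once $\sum_kv_k^{\alpha/(\alpha+1)}<\infty$.

\section{Aggregation of Independent Copies and Confidence Bounds}\label{sec:conf}

The bound \eqref{eq:old} holds with high probability. We obtain such a statement under Assumption~\ref{as:var} alone, by the median selection rule with estimated distances of Hsu and Sabato \cite{HS16}.

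Let $N$ be the total sample size and let $\delta\in(0,1)$. Put $m=\lceil20\log(16/\delta)\rceil$ and $n=\lfloor N/(3m)\rfloor$, and assume that $n\ge b$. Run the algorithm on $m$ disjoint samples of size $2n$ to obtain $\hf_1,\dots,\hf_m$. With $mn$ further source inputs $x_i'$, define a norm on $\cG$ by
\[
|g|_\circ^2=\frac1{mn}\sum_{i=1}^{mn}\beta(x_i')\|g(x_i')\|_Y^2+\tau\|g\|_\cG^2 .
\]
Around each $\hf_a$ take the smallest closed $|\cdot|_\circ$-ball that contains more than half of the $m$ estimators. Let $\hf^\delta$ be the center of a ball of least radius.

\begin{theorem}\label{thm:conf}
Let Assumptions~\ref{as:k}--\ref{as:var} hold, let $f\in\cG$, and let $\mathcal B$ be the right side of \eqref{eq:main}. Under Assumption~\ref{as:cov}, $\fR_0(f)$ may be replaced in $\mathcal B$ by $\Lambda\fR(f)$. Then $\|\hf^\delta-f^*\|_q^2\lesssim\mathcal B$ with probability at least $1-\delta$.

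In particular, under the conditions of Corollary~\ref{cor:source}(i), with probability at least $1-\delta$ and for all $\lambda>0$,
\begin{equation}\label{eq:new}
\|\hf^\delta-f^*\|_q^2\lesssim\|C_o\|_2^2\,\lambda\varphi(\lambda)^2+\frac{b\log(2/\delta)}N\Big(\sigma^2\cN(\lambda)+\sigma^2\log^2N+\kappa^2\|f^*\|_\cG^2\log N\Big).
\end{equation}
\end{theorem}

\begin{proof}
Put $|g|^2=\|g\|_q^2+\tau\|g\|_\cG^2$ and $g_a=\hf_a-f$. Theorem~\ref{thm:upper} gives $\E|g_a|^2\le c\mathcal B$ with an absolute constant $c$. Call $a$ good if $|g_a|^2\le4c\mathcal B$. By the inequalities of Markov and Hoeffding, more than half of the indices are good with probability at least $1-e^{-m/8}$.

For fixed $g$, the variables $\beta(x_i')\|g(x_i')\|_Y^2$ lie in $[0,n|g|^2]$ and have mean $\|g\|_q^2\le|g|^2$. Their variance is therefore at most $n|g|^4$. By Bernstein's inequality,
\[
\tfrac12|g|^2\le|g|_\circ^2\le\tfrac32|g|^2
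\]
with probability at least $1-2e^{-m/10}$. Apply this conditionally to $g_1,\dots,g_m$. The total failure probability is at most $(2m+1)e^{-m/10}\le16e^{-m/20}\le\delta$.

Outside the failure event, every good estimator is within $\rho=\sqrt{6c\mathcal B}$ of $f$ in the norm $|\cdot|_\circ$. The selected ball then has radius at most $2\rho$, and it contains a good estimator. Hence $|\hf^\delta-f|^2\le2(3\rho)^2$, which proves the first claim. The second follows from \eqref{eq:R0} and $\eta\lesssim b\log(2/\delta)/N$.
\end{proof}

If $\cN(\lambda)\ge\log^2N$, the right side of \eqref{eq:new} is at most a constant times that of \eqref{eq:old}. This is the case for large $N$ at the parameter choice of \cite{HPPSS}. Indeed, they assume $\mu_i\asymp i^{-\mathbf b}$ and a finite qualification, so their $\lambda$ is at most a constant times a negative power of $N$. Thus \eqref{eq:new} contains all their excess risk rates.

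\section{Comparison with Spectral Regularization}\label{sec:ex}

Consider first a signal that occupies few output directions. Let $C_o$ have rank $\varrho$, and let Assumption~\ref{as:cov}(a) hold with $\Sigma$ equal to $\sigma^2/M$ times a projection of rank $M$. An example is independent bounded noise in each of $M$ pixels. Corollary~\ref{cor:source}(iii) gives
\[
\E\|\hf-f^*\|_q^2\lesssim\inf_{\lambda>0}\Big\{\|C_o\|_2^2\,\lambda\varphi(\lambda)^2+\frac\varrho M\cdot\frac{b\sigma^2}n\cN(\lambda)\Big\}+\frac{b\sigma^2\varrho\,\ell}n+\fe(f^*).
\]
The leading variance term is multiplied by $\varrho/M$. This is the kind of gain studied in \cite{BM22}, obtained here without knowing the rank.

When the noise occupies few directions, the exponent itself can improve. Fix $\mathbf b>1$ and $r>1/(2\mathbf b)$, and put $\alpha=\mathbf b(2r+1)$. Let $X=\{1,2,\dots\}$ and $\mathsf k(x,x')=\mathbf 1_{x=x'}$. Let $p_X=q_X$ give mass $\mu_i$ to $i$, with $\mu_i$ proportional to $i^{-\mathbf b}$. For orthonormal $e_0,e_1,\ldots\in Y$ and an independent uniform sign $\zeta$, set
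\begin{equation}\label{eq:ex}
y=\mu_x^{\,r}e_x+\zeta e_0 .
\end{equation}
Then $C_X$ has eigenvalues $\mu_i$, and $C_*=C_oC_X^r$ with an isometry $C_o$. All assumptions of \cite{HPPSS} hold: $\beta=1$, $\|y\|_Y\le\sqrt2$, $f^*\in\cG$, and their Hilbert--Schmidt source condition is satisfied with $\varphi(t)=t^{r'}$ for $0<r'<r-1/(2\mathbf b)$.

\begin{proposition}\label{prop:sep}
For the distribution \eqref{eq:ex} there are $c_1,c_2>0$ such that, for all $n$,
\[
\E\|\hf-f^*\|_q^2\le c_1n^{-\frac\alpha{\alpha+1}},\qquad
\E\inf_{g:[0,\infty)\to\mathbb R}\big\|\hC_{YX}\,g(\hC_X)\phi-f^*\big\|_q^2\ge c_2n^{-\frac{\alpha-1}\alpha}.
\]
\end{proposition}

The infimum is inside the expectation. For this kernel, the lower bound therefore covers every regularization family, every rule for choosing $\lambda$, and every linear aggregate over $\lambda$. The ratio of the two risks is at least a constant times $n^{1/(\alpha(\alpha+1))}$. As $\mathbf b\downarrow1$ and $r\downarrow1/(2\mathbf b)$, the two exponents tend to $2/3$ and $1/2$.

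\begin{proof}
The upper bound is Corollary~\ref{cor:holder} with $\Sigma=e_0\otimes e_0$.

For the lower bound, let $n_i$ be the number of sample inputs equal to $i$, and let $\bar\zeta_i$ be the mean of the corresponding signs. The operator $\hC_X$ is diagonal. If $n_i=0$, every filter predicts $0$ at $i$, with squared error $\mu_i^{2r}$. Otherwise it predicts a scalar multiple of $\mu_i^re_i+\bar\zeta_ie_0$. Its squared error is then at least
\[
\min_{c\in\mathbb R}\big\{(1-c)^2\mu_i^{2r}+c^2\bar\zeta_i^2\big\}\ge\tfrac12\min\{\mu_i^{2r},\bar\zeta_i^2\}.
\]
Given $n_i\ge1$, we have $\E\bar\zeta_i^2=1/n_i$ and $\E\bar\zeta_i^4\le3/n_i^2$. By the Paley--Zygmund inequality, $\bar\zeta_i^2\ge1/(2n_i)$ with conditional probability at least $1/12$. By Markov's inequality, $n_i\le2n\mu_i$ with probability at least $1/2$. The expected infimum is therefore at least
\[
\frac1{48}\sum_i\min\Big\{\mu_i^{2r+1},\frac1{4n}\Big\}.
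\]
The terms with $i\le n^{1/\alpha}$ give the claim.
\end{proof}

\section{Proofs of Auxiliary Results}\label{sec:aux}

\begin{proof}[Proof of Lemma~\ref{lem:kk}]
Put $k_m=\lceil2^{m-1}\rceil$ and $S=\{m\ge0:s_{k_m}(\Theta)\ge s_{k_m}(E)\}$. If $2^m\le k<2^{m+1}$, then $2k_m-1\le k$ and $\lceil k/4\rceil\le k_m$. By \eqref{eq:sv},
\[
s_k(Z)\le s_{k_m}(\Theta)+s_{k_m}(E)\le
\begin{cases}2s_{\lceil k/4\rceil}(\Theta),&m\in S,\\ 2s_{\lceil k/4\rceil}(E),&m\notin S.\end{cases}
\]
The $i$th singular value of $Z^S$ is either zero, or equal to $s_k(Z)$ for some $k\ge i$ in a retained slice. The same holds for $Z-Z^S$ and the discarded slices. Hence
\[
s_i(Z^S)\le2s_{\lceil i/4\rceil}(\Theta),\qquad s_i(Z-Z^S)\le2s_{\lceil i/4\rceil}(E).
\]
The first inequality gives $\|Z^S\|_2^2\le16\|\Theta\|_2^2$. Now apply \eqref{eq:sv}, with indices $4i-3$ and $i$, to each side of the identity $Z^S-\Theta=-(Z-Z^S)+E$. This gives
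\[
s_{5i-4}(Z^S-\Theta)\le3\min\{s_i(\Theta),s_i(E)\}.
\]
Squaring and summing in groups of five indices completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:leak}]
For a fixed bounded operator $A:\cH\to Y$, independence gives
\begin{equation}\label{eq:hs}
\E\|A(C_X-\hC_X)\|_2^2\le\frac1n\E_p\big[\beta(x)^2\|A\phi(x)\|^2\|\phi(x)\|^2\big]\le\tau\|AC_X^{1/2}\|_2^2 .
\end{equation}
We combine this with the series solution of Sylvester's equation \cite[Section VII.2]{Bha97}. Fix $j$ and put $z=3\lambda_j/4$ and $Q=I-P_{j-1}-P_j-P_{j+1}$. Every eigenvalue $\mu$ of $C_X$ on the range of $Q$ satisfies $\mu\le\lambda_j/4$ or $\mu>2\lambda_j$, and so $|\mu-z|\ge\frac12\max(\mu,\lambda_j)$.

Let $R$ be the inverse of $C_X-zI$ on this range, extended by zero, and let $H=(\hC_X-zI)\hP_j$. Then $\|R\|_\op\le2/\lambda_j$ and $\|H\|_\op\le\lambda_j/4$. For $m\ge0$,
\[
R^{m+1}(C_X-\hC_X)\hP_jH^m=R^mQ\hP_jH^m-R^{m+1}Q\hP_jH^{m+1}.
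\]
The sum over $m$ telescopes to $Q\hP_j$. Since $R$ commutes with $C_X$, Minkowski's inequality and \eqref{eq:hs} give
\[
\big(\E\|F_j\|_2^2\big)^{1/2}\le\sqrt\tau\sum_{m\ge0}\Big(\frac{\lambda_j}4\Big)^m\|CR^{m+1}C_X^{1/2}\|_2\le2\sqrt\tau\,\|CRC_X^{1/2}\|_2 .
\]
Therefore
\[
\lambda_j\E\|F_j\|_2^2\le16\tau\sum_i\min\Big\{\frac{\lambda_j}{\mu_i},\frac{\mu_i}{\lambda_j}\Big\}\|Ch_i\|_Y^2 .
\]
For each $i$, the sum of the minima over $j$ is at most $4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
We use the following inequality \cite[Theorem 7.7.1]{Tro15}. Let $M_i$ be independent centered symmetric random matrices with $\|M_i\|_\op\le L$ and $\sum_i\E M_i^2\preceq V$, and put $v=\|V\|_\op$. Then, for $t\ge\sqrt v+L/3$,
\[
\mathbb P\Big(\lambda_{\max}\Big(\sum_iM_i\Big)\ge t\Big)\le\frac{4\tr V}v\exp\Big(-\frac{t^2/2}{v+Lt/3}\Big).
\]
Let $B=(C_X+\lambda_*I)^{-1/2}$, $M_i=n^{-1}B(C_X-\beta_i\phi_i\otimes\phi_i)B$ and $L=\tau/\lambda_*=1/(20\ell)$. Each $M_i$ is a difference of two positive operators of norm at most $L$. Also $\sum_i\E M_i^2\preceq L\,BC_XB$. The last operator has norm at most $L$ and trace at most $L\kappa^2/\lambda_*$.

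These bounds persist under compression to a finite-dimensional subspace. After compressing, raise the largest eigenvalue of the variance bound to $L$. This gives $V$ with $v=L$ and $\tr V/v\le1+\kappa^2/\lambda_*$. Apply the inequality to $\pm M_i$ with $t=1/2$, and let the subspaces increase to $\cH$. We obtain
\[
\mathbb P\big(\|B(C_X-\hC_X)B\|_\op>\tfrac12\big)\le8\Big(1+\frac1{20\eta}\Big)e^{-2\ell}\le2\eta .
\]
On the complementary event, $\pm2(C_X-\hC_X)\preceq C_X+\lambda_*I$. This is the event $\Omega$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sg}]
We combine a net argument with the Gaussian linearization of \cite{HKZ12}. We may assume that $\gamma=\|\Gamma\|_\op>0$. By projection and monotone convergence, it suffices to treat a finite-dimensional $Y$ and $\Gamma\preceq\gamma I$. Let $g$ be an independent standard Gaussian vector in $Y$. For a unit vector $u$,
\[
\E e^{\|Eu\|^2/(4\gamma)}=\E e^{\langle g,Eu\rangle/\sqrt{2\gamma}}\le\E e^{\langle\Gamma g,g\rangle/(4\gamma)}=\det\Big(I-\frac\Gamma{2\gamma}\Big)^{-1/2}\le e^{\tr\Gamma/(2\gamma)} .
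\]
The unit sphere of $\mathbb R^d$ has a $\frac12$-net with at most $5^d$ points, and $\|E\|_\op\le2\max_u\|Eu\|$, with the maximum taken over the net. Jensen's inequality now gives $\E\|E\|_\op^2\le16\gamma d\log5+8\tr\Gamma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:agg}]
We use exchangeability, as Mourtada and Rosasco \cite{MR22} do for scalar ridge regression. Number the observations $1,\dots,n$ and draw one more input $x_{n+1}\sim p_X$. Let $T_i:\cV\to Y$ be evaluation at $x_i$, and put
\[
M_i=\beta_iT_i^*T_i,\qquad S_m=n\tau I+\sum_{i\le m}M_i .
\]
Since $\|T_i\|_\op\le\kappa$, we have $M_i\preceq n\tau I$ and $S_{n+1}\preceq2S_n$. The minimizer is $\hf=g_n+u$, where
\[
g_m=S_m^{-1}\sum_{i\le m}\beta_iT_i^*f^*(x_i),\qquad u=S_n^{-1}\sum_{i\le n}\beta_iT_i^*\xi_i .
\]
Given the inputs, $u$ is centered. The cross terms therefore vanish in expectation, and we treat $g_n$ and $u$ separately.

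Let $\mathcal A$ be the infimum in the lemma. The function $g_m$ minimizes
$\sum_{i\le m}\beta_i\|g(x_i)-f^*(x_i)\|_Y^2+n\tau\|g\|_\cG^2$ over $\cV$. For $m\ge n$, the expectation of this minimum is at most $m\mathcal A$. In particular $\tau\E\|g_n\|_\cG^2\le\mathcal A$. Subtracting the normal equations for $m=n$ and $m=n+1$ gives
\[
(g_n-f^*)(x_{n+1})=\big(I+\beta_{n+1}T_{n+1}S_n^{-1}T_{n+1}^*\big)(g_{n+1}-f^*)(x_{n+1}).
\]
The operator in parentheses has norm at most $2$. Since $g_{n+1}$ is symmetric in the $n+1$ inputs,
\[
\E\|g_n-f^*\|_q^2\le\frac4{n+1}\E\sum_{i\le n+1}\beta_i\|(g_{n+1}-f^*)(x_i)\|_Y^2\le4\mathcal A .
\]

Given the inputs, the covariance of $u$ is at most $b\sigma^2S_n^{-1}(\sum_{i\le n}M_i)S_n^{-1}\preceq b\sigma^2S_n^{-1}$. Hence $\tau\E\|u\|_\cG^2\le\eta\sigma^2D$. By symmetry again,
\[
\E\|u\|_q^2\le b\sigma^2\,\E\tr(M_{n+1}S_n^{-1})\le2b\sigma^2\,\E\tr(M_{n+1}S_{n+1}^{-1})\le\frac{2b\sigma^2D}{n+1}.
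\]
Adding the four bounds proves the lemma.
\end{proof}

\end{document}
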